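\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{condition}{Condition}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Asymptotic Normality\\[1mm]
for Patterns in Spatio-Temporal Extremes}
\vskip 5mm
Claude. Autonomous unpublished manuscript
\vskip 6mm
{\large\bf Abstract}
\end{center}
The duration and the internal patterns of spatio-temporal extreme events can be estimated by ratios of counts of rare events. Oesting and Huser (2022) state that these estimators are asymptotically normal for regularly varying functional time series, under a mixing and anti-clustering condition, a polynomial mixing rate and a restriction on the growth of the threshold. In this paper, we give a short and elementary proof of their result. Two telescoping identities show that the counts in adjacent blocks are nearly independent, even though no gap separates the blocks. The block length can therefore be kept fixed as the sample size grows, and normality follows from the same Taylor expansion as for independent bounded variables. The proof uses neither the polynomial mixing rate nor the extra restriction on the threshold, so both assumptions can be deleted from the theorem.

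\section{Introduction}

A heat wave or a storm typically appears in the data as a run of consecutive spatial fields that are all extreme. \citet{OH22} describe such runs by their length and by ordinal patterns of their magnitude, extent and position, extending the univariate approach of \citet{OS20}. They estimate the limiting probability of each feature by a ratio of two counts over sliding windows. Their main inferential result, Proposition~5.1, is the asymptotic normality of this ratio. Apart from regular variation and a negligible bias, it assumes a mixing and anti-clustering condition, called Condition~(M), together with
\begin{equation} \label{eq:extra}
 \alpha_h = \mathcal{O}(h^{-\delta}) \quad \text{and} \quad n^{\delta/(4+\delta)} p_n \to \infty \qquad \text{for some } \delta > 2.
\end{equation}
Here, $\alpha_h$ is the strong mixing coefficient, $n$ is the sample size and $p_n$ is the probability of exceeding the threshold.

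The usual route to central limit theorems of this kind alternates big and small blocks of growing length \citep[see, e.g.,][]{RLH98,DM09,DR10,KSW19}. It involves two tasks: (i) to show that the small blocks are negligible and yet long enough to decouple the big ones, and (ii) to verify a Lindeberg-type condition for the big blocks. The known results ask for more than Condition~(M). \citet[Thm.~3.2]{DM09}, from whom that condition is taken, also require $n p_n \alpha_{r_n} \to 0$, where $r_n$ is the intermediate sequence in (M), and either $n^{1/3} p_n \to \infty$ or an alternative pair of rate conditions. \citet{DR10} and \citet{KSW19} work with the stronger notion of $\beta$-mixing. \citet[Thm.~4.4 and Cor.~4.6]{OS20} start from the variance asymptotics of Davis and Mikosch and, by a different technique, obtain normality under (M) and \eqref{eq:extra}. It is to this proof that \citet{OH22} refer for the functional case.

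In this paper, we avoid both tasks. If a summand $Z_k$ vanishes outside a rare event, then so does $e^{\ii \tau Z_k} - 1$. We expand the exponential of the sum over one block from the left, and that over a later block from the right. Their covariance then becomes a double sum whose terms obey the same bounds as $\tau^2 \Cov(Z_j,Z_k)$. Thus, the estimate which is needed anyway to control the variance also controls the characteristic function. With regard to task (i), no observations have to be discarded. With regard to task (ii), the blocks have a fixed length, so their sums are bounded. This proves Proposition~5.1 of \citet{OH22} with \eqref{eq:extra} removed and with an explicit variance.

The ingredients have well-known predecessors. The scheme of combining an inequality for characteristic functions with adjacent blocks of fixed length is due to \citet{Newman80}, who used it for associated variables; see \citet{BS01} and \citet{AO17} for extensions to other covariance conditions. Telescoping a function of a partial sum before applying a mixing inequality is a device of the Lindeberg method of \citet{Rio97}; see also \citet{Neumann13}. The way in which we sum the covariances follows the variance calculation in \citet[Thm.~3.1]{DM09}. Our contribution is the observation that telescoping from both sides yields an inequality of Newman's type for mixing rare events, with an error that Condition~(M) makes small. None of these results is used in the proof. Besides textbook facts on weak convergence, we only need the standard properties of exponent measures and the covariance inequality recalled in the next section.

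The setting is described in Section~\ref{sec:setting}. In Section~\ref{sec:blocks}, we state the inequality for adjacent blocks and the covariance bound, which are combined in Section~\ref{sec:normal} to give the main result. In Section~\ref{sec:application}, we return to clusters of extremes, and Section~\ref{sec:conclusion} closes with a brief discussion. All proofs are given in the Supplementary Material at the end of this document.

\section{Ratio estimators for functional time series} \label{sec:setting}

\subsection{Regular variation}

Let $S \subset \RR^d$ be compact, let $E = C_+(S)$ be the space of nonnegative continuous functions on $S$, and let $\{\bm X_t\}_{t \in \ZZ}$ be a strictly stationary $E$-valued time series. For finite $T \subset \ZZ$ and $\bm x \in E^T$, we put $\|\bm x\|_\infty = \max_{t \in T} \|\bm x_t\|_\infty$. A subset of $E^T$ is \emph{bounded away from zero} if it lies in $\{\|\bm x\|_\infty > \varepsilon\}$ for some $\varepsilon > 0$.

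\begin{defi}
The time series is \emph{regularly varying} if, for each finite $T \subset \ZZ$, there is a measure $\mu_T$ on $E^T \setminus \{\bm 0\}$, finite on sets bounded away from zero, such that
\begin{equation} \label{eq:rv}
 \lim_{u \to \infty} \frac{\PP((u^{-1} \bm X_t)_{t \in T} \in B)}{\PP(\|\bm X_0\|_\infty > u)} = \mu_T(B)
\end{equation}
for all Borel sets $B$ that are bounded away from zero and satisfy $\mu_T(\partial B) = 0$. We call such sets \emph{admissible}, and $\mu_T$ the \emph{exponent measure}.
\end{defi}

We recall three standard facts \citep[see][Thms.~2.5 and 3.1]{HL06}. First, \eqref{eq:rv} is equivalent to the sequential definition used by \citet{OH22}. Second, $\mu_T(yB) = y^{-\alpha} \mu_T(B)$ for all $y > 0$ and some index $\alpha > 0$; in particular, $\PP(\|\bm X_0\|_\infty > \varepsilon u) \sim \varepsilon^{-\alpha} \PP(\|\bm X_0\|_\infty > u)$. Third, by stationarity and the mapping theorem, the exponent measures are consistent: if $T + h \subset T'$, then
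\begin{equation} \label{eq:consistent}
 \mu_{T'}(\{\bm x : (\bm x_{t+h})_{t \in T} \in B\}) = \mu_T(B) \qquad \text{for all Borel sets } B \subset E^T \setminus \{\bm 0\}.
\end{equation}

\subsection{Estimators and mixing assumptions}

Fix $\ell \in \NN_0$ and thresholds $u_n \to \infty$. Throughout, we write
$$ \mu = \mu_{\{-1,\ldots,\ell\}}, \qquad p_n = \PP(\|\bm X_0\|_\infty > u_n), \qquad \bm W_k = u_n^{-1}(\bm X_{k-1},\ldots,\bm X_{k+\ell}), $$
where the dependence of the window $\bm W_k$ on $n$ is suppressed. The sample $\bm X_{-1},\ldots,\bm X_n$ contains $N = n - \ell + 1$ windows. For admissible sets $A, A_0 \subset E^{\ell+2}$ with $\mu(A_0) > 0$, the ratio estimator, its pre-asymptotic target and the limit of the latter are
$$ \widehat R_n = \frac{\sum_{k=0}^{N-1} \one_A(\bm W_k)}{\sum_{k=0}^{N-1} \one_{A_0}(\bm W_k)}, \qquad
   R_n = \frac{\PP(\bm W_0 \in A)}{\PP(\bm W_0 \in A_0)}, \qquad R = \frac{\mu(A)}{\mu(A_0)}. $$
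If its denominator vanishes, $\widehat R_n$ may be defined arbitrarily.

Let $\alpha_h$ be the supremum of $|\PP(F \cap F') - \PP(F)\PP(F')|$ over $F \in \sigma(\bm X_t: t \leq 0)$ and $F' \in \sigma(\bm X_t: t \geq h)$. Real variables that are bounded by $1$ in absolute value and measurable with respect to these two $\sigma$-fields have covariance at most $4\alpha_h$ in absolute value \citep[Thm.~17.2.1]{IL71}. For complex variables of this kind, with $\Cov(U,V) = \EE(UV) - \EE(U)\EE(V)$, separating real and imaginary parts gives
\begin{equation} \label{eq:ibragimov}
 |\Cov(U,V)| \leq 16\,\alpha_h.
\end{equation}
Our only assumption on the serial dependence is Condition~(M) of \citet{OH22}.

\begin{condition}[M]
We have $n p_n \to \infty$, and there are positive integers $r_n \to \infty$ for which $r_n p_n \to 0$, $p_n^{-1} \sum_{h \geq r_n} \alpha_h \to 0$, and
$$ \lim_{k \to \infty} \limsup_{n \to \infty} \sum_{h=k}^{r_n} \PP(\|\bm X_h\|_\infty > \varepsilon u_n \mid \|\bm X_0\|_\infty > \varepsilon u_n) = 0 \qquad \text{for every } \varepsilon > 0. $$
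\end{condition}

\section{Approximate independence of adjacent blocks} \label{sec:blocks}

\subsection{An inequality for characteristic functions}

Consider bounded real random variables $Z_0,\ldots,Z_{N-1}$. We call a nonnegative sequence $\{c(h)\}_{h \in \NN}$ a \emph{covariance bound} for them if, for all $j < k$,
$$ |\Cov(U,V)| \leq c(k-j) $$
whenever $U$ and $V$ are complex measurable functions of $(Z_0,\ldots,Z_j)$ and $(Z_k,\ldots,Z_{N-1})$, respectively, with $|U| \leq |Z_j|$ and $|V| \leq |Z_k|$. The following analogue of the inequality of \citet{Newman80} is the key step.

\begin{prop} \label{prop:blocks}
Let $c$ be a covariance bound for $Z_0,\ldots,Z_{N-1}$, and let $m \in \NN$. Cut the sequence into $K = \lceil N/m \rceil$ adjacent blocks of length $m$, the last one possibly shorter, and let $Q_1,\ldots,Q_K$ be the block sums. Then, for all $\tau \in \RR$,
\begin{equation} \label{eq:blocks}
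 \left| \EE e^{\ii\tau (Q_1 + \cdots + Q_K)} - \prod_{b=1}^K \EE e^{\ii\tau Q_b} \right|
 \leq \tau^2 N \sum_{h=1}^\infty \min\left\{1, \frac hm\right\} c(h).
\end{equation}
\end{prop}

Note that centering the block sums does not change the left-hand side, as it multiplies both terms by the same constant of modulus one.

\subsection{Covariance bounds for extreme events}

For functions of extreme windows, Condition~(M) provides a covariance bound of order $p_n$ with uniformly small tails.

\begin{prop} \label{prop:cov}
Let $\{\bm X_t\}_{t \in \ZZ}$ be regularly varying and satisfy Condition~(M). Let $f: E^{\ell+2} \to \RR$ be measurable with $|f(\bm x)| \leq \one\{\|\bm x\|_\infty > \varepsilon\}$ for some $\varepsilon > 0$. Then, the variables $Z_k = f(\bm W_k)$ have a covariance bound $c(h) = p_n d_n(h)$ such that
\begin{equation} \label{eq:d}
 \limsup_{n \to \infty} d_n(h) < \infty \ \text{ for each } h \in \NN, \qquad \lim_{k \to \infty} \limsup_{n \to \infty} \sum_{h > k} d_n(h) = 0.
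\end{equation}
\end{prop}

\section{Asymptotic normality} \label{sec:normal}

For a linear combination $f$ of indicator functions of admissible subsets of $E^{\ell+2}$, define
\begin{align*}
 G_n(f) ={}& \frac{1}{\sqrt{n p_n}} \sum_{k=0}^{N-1} \{f(\bm W_k) - \EE f(\bm W_k)\}, \\
 \gamma_h(f) ={}& \int f(\bm x_{-1},\ldots,\bm x_\ell) \, f(\bm x_{h-1},\ldots,\bm x_{h+\ell}) \, \mu_{\{-1,\ldots,h+\ell\}}(\mathrm{d}\bm x), \qquad h \in \NN_0.
\end{align*}
The characteristic function of $G_n(f)$ at $\theta$ corresponds to $\tau = \theta/\sqrt{n p_n}$ in \eqref{eq:blocks}. For this choice, $\tau^2 N p_n \to \theta^2$, so the sample size and the exceedance probability cancel in the error bound. This is the reason why no condition such as \eqref{eq:extra} appears below.

\begin{prop} \label{prop:clt}
Let $\{\bm X_t\}_{t \in \ZZ}$ be regularly varying and satisfy Condition~(M), and let $f$ be as above. Then, the series $\sigma^2(f) = \gamma_0(f) + 2\sum_{h \geq 1} \gamma_h(f)$ converges absolutely, and $G_n(f) \to_d \mathcal{N}(0,\sigma^2(f))$.
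\end{prop}

Our main result follows by the usual linearization of a ratio \citep[cf.][Section~3.3]{DM09}. A normal law with variance zero is understood as a point mass.

\begin{thm} \label{thm:main}
Let $\{\bm X_t\}_{t \in \ZZ}$ be a stationary, regularly varying $C_+(S)$-valued time series satisfying Condition~(M), and let $A, A_0 \subset C_+(S)^{\ell+2}$ be admissible with $\mu(A_0) > 0$. Then,
$$ \sqrt{n p_n} \, (\widehat R_n - R_n) \to_d \mathcal{N}\left(0, \, \frac{\sigma^2(\one_A - R \, \one_{A_0})}{\mu(A_0)^2}\right). $$
If, moreover, $\sqrt{n p_n} \, (R_n - R) \to 0$, then $\sqrt{n p_n} \, (\widehat R_n - R)$ has the same limit.
\end{thm}

The last assertion is Proposition~5.1 of \citet{OH22} without the assumptions \eqref{eq:extra}. The requirement $\mu(A_0) > 0$ is implicit there, since $R$ has to be defined.

\begin{rem}
In their Section~5, \citet{OH22} introduce $\mu_T$ as the exponent measure, as we do, while the wording of their proposition uses the same symbol for the law of the tail process. This law is the restriction of $\mu_T$ to $\{\|\bm x_0\|_\infty > 1\}$, and $\mu_T(\|\bm x_0\|_\infty = 1) = 0$ by homogeneity. For subsets of $\{\|\bm x_0\|_\infty > 1\}$, the two readings thus give the same continuity sets and the same ratio $R$.

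For general sets, only the first reading is tenable. To see this, take $\ell = 1$, $u_n = n^{1/4}$, independent real variables with $\PP(X_t > x) = 1/x$ for $x \geq 1$, and
$$ A = \{x_0 > 2\} \cup \{\tfrac13 < x_0 \leq \tfrac12, \, x_1 \in H\}, \qquad A_0 = \{x_0 > 1\} \cup \{\tfrac14 < x_0 \leq \tfrac12, \, x_1 \in H\}, $$
where $H = \bigcup_{j \geq 1} (1/(2j+1)!, 1/(2j)!]$. Condition~(M) and \eqref{eq:extra} hold, and both sets are continuity sets for the tail process, which gives them the ratio $1/2$. For large $n$, we have $R_n = 1/2$, and the variables $(\one_A - \frac12 \one_{A_0})(\bm W_k)$ are uncorrelated with variance $\PP(\bm W_0 \in A_0)/4 = (1 + 2\kappa_n) p_n/4$, where $\kappa_n = \PP(X_1/u_n \in H)$. Now, $\kappa_n \to 0$ along $u_n = (2j)!$, and $\kappa_n \to 1$ along $u_n = (2j+1)!$. Applied along these subsequences, our proof gives normal limits with the different variances $1/4$ and $1/12$.
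\end{rem}

\section{Application to clusters of extremes} \label{sec:application}

Let $r: C_+(S) \to [0,\infty)$ be a continuous, positively $1$-homogeneous risk functional, and let $\ell \geq 1$. The probability that a run of exceedances $r(\bm X_t) > u_n$ has length $\ell$ is the ratio $R_n$ for
$$ A_0 = \{r(\bm x_{-1}) \leq 1 < r(\bm x_0)\}, \qquad A = A_0 \cap \Big\{ r(\bm x_\ell) \leq 1 < \min_{0 \leq t < \ell} r(\bm x_t) \Big\}. $$
These sets are always admissible. Indeed, as $r$ is continuous and $r(\bm 0) = 0$, each set $\{r(\bm x_t) \geq 1\}$ is bounded away from zero and has finite measure. It is the disjoint union of the uncountably many sets $\{r(\bm x_t) = y\}$, $y \geq 1$, of measure $y^{-\alpha} \mu(r(\bm x_t) = 1)$. Hence, the sets $\{r(\bm x_t) = 1\}$ are null, and they cover $\partial A$ and $\partial A_0$. Under Condition~(M), Thm.~\ref{thm:main} therefore applies to the cluster size distribution as soon as $\mu(A_0) > 0$. It applies in the same way to ordinal patterns of the magnitude, extent or position of an event, whenever the corresponding sets have a $\mu$-null boundary.

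The removal of \eqref{eq:extra} also widens the choice of thresholds. That assumption forces the expected number of exceedances, $n p_n$, to grow faster than $n^{4/(4+\delta)}$, whereas the bias condition calls for high thresholds. In Thm.~\ref{thm:main}, $n p_n$ may grow arbitrarily slowly. For instance, if $\alpha_h = 0$ for all large $h$, then Condition~(M) holds with $r_n = \lceil p_n^{-1/2} \rceil$ for all thresholds with $n p_n \to \infty$. This includes $n p_n \sim \log n$, which \eqref{eq:extra} excludes for every $\delta$.

\section{Conclusion} \label{sec:conclusion}

We have derived the asymptotic normality of ratio estimators for spatio-temporal extremes from a single inequality for characteristic functions. Condition~(M), under which \citet{DM09} computed the asymptotic variance, thereby turns out to suffice for the central limit theorem as well. The argument concerns fixed sets and deterministic thresholds. It would be interesting to know whether it can be extended to convergence that is uniform over classes of sets, which would give access to thresholds chosen as empirical quantiles.

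\newpage
\appendix

\section*{Supplementary Material}

\subsection*{Proof of Proposition \ref{prop:blocks}}

Put $w_k = e^{\ii\tau Z_k}$, so that $|w_k| = 1$ and $|w_k - 1| \leq |\tau| |Z_k|$. For an interval of indices $I$ lying to the left of an interval $I'$, we telescope in opposite directions:
$$ \prod_{j \in I} w_j = 1 + \sum_{j \in I} \underbrace{(w_j - 1) \prod_{s \in I,\, s < j} w_s}_{U_j}, \qquad
   \prod_{k \in I'} w_k = 1 + \sum_{k \in I'} \underbrace{(w_k - 1) \prod_{s \in I',\, s > k} w_s}_{V_k}. $$
Here, $U_j$ is a function of $Z_0,\ldots,Z_j$ with $|U_j| \leq |\tau||Z_j|$, and $V_k$ is a function of $Z_k,\ldots,Z_{N-1}$ with $|V_k| \leq |\tau||Z_k|$. By bilinearity,
$$ \Big| \Cov\Big( \prod_{j \in I} w_j, \prod_{k \in I'} w_k \Big) \Big| \leq \tau^2 \sum_{j \in I} \sum_{k \in I'} c(k-j). $$
We split off the blocks one at a time, taking for $I$ the $b$th block and for $I'$ the union of all later blocks. As the factors already split off have modulus at most one, the left-hand side of \eqref{eq:blocks} is at most $\tau^2 \sum c(k-j)$, where the sum runs over the pairs $j < k$ in different blocks. At most $N$ of these pairs have $k - j = h$. Moreover, each of them straddles one of the $K - 1 \leq N/m$ cuts, and a cut is straddled by at most $h$ pairs at lag $h$. Their number is thus at most $N \min\{1, h/m\}$.
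\qed

\subsection*{Proof of Proposition \ref{prop:cov}}

Put $L = \ell + 1$. The window $\bm W_j$ ends at time $j + \ell$, and $\bm W_{j+h}$ starts $h - L$ steps later. By stationarity, the triangle inequality and \eqref{eq:ibragimov}, a covariance bound is therefore given by
$$ p_n d_n(h) = \begin{cases} \EE|Z_0 Z_h| + (\EE|Z_0|)^2, & h < r_n + L, \\ 16\,\alpha_{h-L}, & h \geq r_n + L. \end{cases} $$
For $h \in \ZZ$, let $q_n(h) = \PP(\|\bm X_0\|_\infty > \varepsilon u_n, \|\bm X_h\|_\infty > \varepsilon u_n)$, so that $q_n(h) \leq q_n(0) = \mathcal{O}(p_n)$. From $|Z_k| \leq \sum_{t=k-1}^{k+\ell} \one\{\|\bm X_t\|_\infty > \varepsilon u_n\}$, we get
$$ \EE|Z_0| \leq (L+1) \, q_n(0), \qquad \EE|Z_0 Z_h| \leq (L+1) \sum_{|s| \leq L} q_n(h+s). $$
This proves the first part of \eqref{eq:d}. We now sum over $h$, using $q_n(h) \leq \alpha_h + q_n(0)^2$ for the at most $2L$ lags beyond $r_n$ that occur. With a constant $C$ independent of $n$ and $k$, we obtain
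$$ \sum_{h > k + L} d_n(h) \leq C \left\{ \sum_{h=k}^{r_n} \frac{q_n(h)}{q_n(0)} + r_n p_n + \frac{1}{p_n} \sum_{h \geq r_n} \alpha_h \right\}. $$
By Condition~(M), the right-hand side vanishes as first $n \to \infty$ and then $k \to \infty$.
\qed

\subsection*{Proof of Proposition \ref{prop:clt}}

After rescaling $f$, we may assume that $|f| \leq 1$, so that Prop.~\ref{prop:cov} applies to $Z_k = f(\bm W_k)$.

We first identify the covariances. For admissible $B, B' \subset E^{\ell+2}$, the set
$$ \{\bm x : (\bm x_{-1},\ldots,\bm x_\ell) \in B, \ (\bm x_{h-1},\ldots,\bm x_{h+\ell}) \in B'\} $$
is bounded away from zero. On its boundary, the first window lies in $\partial B$ or the second one lies in $\partial B'$, so it is admissible by \eqref{eq:consistent}. Hence, \eqref{eq:rv}, linearity and $(\EE Z_0)^2 = \mathcal{O}(p_n^2)$ give $\Cov(Z_0,Z_h)/p_n \to \gamma_h(f)$. In particular, $|\gamma_h(f)| \leq \liminf_n d_n(h)$ for $h \geq 1$, and $\sum_h |\gamma_h(f)| < \infty$ by \eqref{eq:d} and Fatou's lemma. Consequently,
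$$ \sigma_m^2 := \lim_{n \to \infty} \frac{\Var(Z_0 + \cdots + Z_{m-1})}{m p_n} = \sum_{|h| < m} \Big(1 - \frac{|h|}{m}\Big) \gamma_{|h|}(f) \stackrel{m \to \infty}{\longrightarrow} \sigma^2(f). $$

Now, fix $m \in \NN$ and $\theta \in \RR$, and let $\tau = \theta/\sqrt{n p_n}$, which tends to zero. The centered block sums $\bar Q_b = Q_b - \EE Q_b$ are bounded by $2m$. Thus, $\EE|\tau \bar Q_1|^3 \leq 2m|\tau| \cdot \tau^2 \Var(Q_1) = o(1/n)$, and Taylor's formula gives
$$ \EE e^{\ii\tau \bar Q_1} = 1 - \frac{m \sigma_m^2 \theta^2}{2n} + o(1/n). $$
The first $K - 1 \sim n/m$ block sums have the same law, and $\EE e^{\ii\tau \bar Q_K} \to 1$. Therefore, $\prod_{b=1}^K \EE e^{\ii\tau \bar Q_b} \to e^{-\sigma_m^2 \theta^2/2}$. Since $\tau^2 N p_n \to \theta^2$, Prop.~\ref{prop:blocks} shows that, for every $k \in \NN$,
$$ \limsup_{n \to \infty} \left| \EE e^{\ii\theta G_n(f)} - e^{-\sigma_m^2 \theta^2/2} \right|
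 \leq \frac{\theta^2 k}{m} \limsup_{n \to \infty} \sum_{h=1}^{k} d_n(h) + \theta^2 \limsup_{n \to \infty} \sum_{h > k} d_n(h). $$
Letting first $m \to \infty$ and then $k \to \infty$, we conclude from \eqref{eq:d} that $\EE e^{\ii\theta G_n(f)} \to e^{-\sigma^2(f)\theta^2/2}$. L\'evy's continuity theorem completes the proof.
\qed

\subsection*{Proof of Theorem \ref{thm:main}}

By \eqref{eq:rv}, we have $R_n \to R$. By Prop.~\ref{prop:clt}, $G_n(\one_{A_0})$ is bounded in probability, whence
$$ D_n := \frac{1}{n p_n} \sum_{k=0}^{N-1} \one_{A_0}(\bm W_k) = \frac{G_n(\one_{A_0})}{\sqrt{n p_n}} + \frac{N \PP(\bm W_0 \in A_0)}{n p_n} \to \mu(A_0) > 0 $$
in probability. The variables $(\one_A - R_n \one_{A_0})(\bm W_k)$ have mean zero. Thus, on $\{D_n > 0\}$,
$$ \sqrt{n p_n} \, (\widehat R_n - R_n) = \frac{G_n(\one_A - R_n \one_{A_0})}{D_n} = \frac{G_n(\one_A - R \, \one_{A_0}) + (R - R_n) \, G_n(\one_{A_0})}{D_n}. $$
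Both assertions now follow from Prop.~\ref{prop:clt} and Slutsky's lemma.
\qed

\end{document}
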